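# One Full Hint Suffices: A Short Convergence Proof for Unified Fine-Tuning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unified Fine-Tuning (UFT), due to Liu, Farina, and Ozdaglar (2025), starts reinforcement learning from a random prefix of a correct solution and also maximizes the log-likelihood of that prefix, with weight $\beta$. Their main theorem states that UFT solves a search tree of height $H$ with polynomially many samples. We prove it from one scalar inequality: with a suitable learning rate, a single step on the full solution makes the policy nearly optimal, whatever happened before. The proof uses no regret analysis, holds for every $\beta>0$, and needs only $O(H)$ iterations. The theorem's statement leaves the learning rate unspecified. Ours depends on $\beta$, whereas the original proof takes $1/\sqrt T$ for $T$ iterations. We show that dependence on $\beta$ is unavoidable: under any learning rate chosen independently of $\beta$, including $1/\sqrt T$, the formal statement is false.

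> “辞达而已矣。”
> "Words need only carry the meaning across."
> —— 孔子 (Confucius)

## 1 Introduction

A student who is shown the beginning of a worked solution can try to finish it, and can also study the part that was shown. UFT (Liu et al., 2025) trains a model in both ways.

- **Reinforcement step.** The model continues from the revealed prefix (the *hint*) and moves toward actions that earned a higher reward.
- **Supervised step.** The model raises the log-likelihood of the hint.

Liu et al. (2025) state that this combination reaches a 50% success rate with polynomially many samples, while reinforcement fine-tuning (RFT) without hints needs exponentially many. Their proof follows the reinforcement step. It rewrites the update as mirror descent, bounds the regret at each node, applies martingale concentration, and combines the nodes through a regret decomposition. The supervised step is only shown to do no harm.

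We follow the supervised step instead. If the annotated action has probability $p$, this step adds $\lambda/p$ to its logit, where $\lambda$ is the learning rate times $\beta$. An unlikely action thus receives a large push. For $\lambda\ge1$, its new probability is at least $1-e^{-\lambda}$, *regardless of $p$*. It is therefore enough to wait for one iteration in which the hint is the whole solution.

Apart from the original paper, the closest analysis we know is that of PrefixRL (Setlur et al., 2026). It is also a mirror-descent argument, for a different algorithm with no supervised step. Appendix A discusses earlier work further.

### 1.1 Contribution

1. **A Short Proof.** We prove the convergence theorem for the unmodified algorithm, arbitrary rewards and reference policies, and all $\beta>0$. The only outside result used is Hoeffding's inequality. The whole argument is Appendix C.
2. **A Better Bound.** For branching factor $B$ and reward gap $\Delta$, the number of explored leaves drops from $O(BH^5(\log B)^2/\Delta^2)$ to $O(BH^2+H\log(H+1)/\Delta^2)$.
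3. **The Role of the Learning Rate.** We identify an invalid step in the original proof, and show that no learning rate independent of $\beta$ can give the theorem (Theorem 4.3). We also give a short proof in two cases where the original learning rate does work (Proposition 4.4). The main proof uses neither result.

## 2 Preliminaries

**Search Tree.** We use the model of Liu et al. (2025). A problem is a complete $B$-ary tree of height $H$, with $B\ge2$ and $H\ge1$. Each leaf $s$ has a reward $\mathcal R(s)\in[0,1]$. Let $V^*$ be the largest reward, and call a leaf *correct* if it attains $V^*$. Every other leaf has reward at most $V^*-\Delta$, where $\Delta\in(0,1]$ is the *sub-optimality gap*. The annotated solution is a path $(s_0^*,a_0^*,s_1^*,\dots,s_H^*)$ from the root to a correct leaf.

**Policies.** A parameter $\theta$ defines the softmax policy $\pi(a\mid s)\propto e^{\theta(s,a)}$. A *rollout* from $s$ follows $\pi$ down to a leaf, and $V^\pi(s)$ is its expected reward. The *pass@1* of an algorithm is the probability that one rollout of the returned policy from the root is correct. As in the original paper, this probability includes the randomness of training.

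**Hoeffding's Bounds.** We use two results of Hoeffding (1963) about a random variable $X\in[0,1]$. His *inequality* says that the mean of $N$ independent copies differs from $\mathbb EX$ by more than $u$ with probability at most $2e^{-2Nu^2}$. His *lemma* says that $\log\mathbb Ee^{\gamma X}\le\gamma\,\mathbb EX+\gamma^2/8$ for all real $\gamma$.

## 3 Unified Fine-Tuning (UFT)

In this section, we recall Algorithm 2 of Liu et al. (2025) and write out its update. It takes a learning rate $\eta$, a coefficient $\beta>0$, a number of iterations $T$, and a reference parameter $\theta^{\rm ref}$.

> **Algorithm (UFT).** Set $\theta^{(0)}=\theta^{\rm ref}$, and let $\pi^{(t)}$ be the policy of $\theta^{(t)}$. For $t=0,\dots,T-1$:
>
> 1. Draw the hint length $l$ uniformly from $\{0,\dots,H\}$ and roll out $\pi^{(t)}$ from $s_l^*$. Call the non-leaf nodes of this rollout *visited*.
> 2. For each visited $s$ and each action $a$, let $\tilde Q(s,a)$ be the reward of a fresh rollout from the $a$-th child of $s$. Put $\tilde A(s,a)=\tilde Q(s,a)-\sum_b\pi^{(t)}(b\mid s)\tilde Q(s,b)$.
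> 3. Set $\theta^{(t+1)}=\theta^{(t)}+\eta\nabla_\pi\mathcal J(\pi^{(t)})$, where
> $$\mathcal J(\pi)=\sum_{s\text{ visited}}\Big(\sum_a\pi(a\mid s)\tilde A(s,a)-\beta\,\mathrm{KL}\big(\pi(\cdot\mid s)\,\|\,\pi^{\rm ref}(\cdot\mid s)\big)\Big)+\beta\sum_{h<l}\log\pi(a_h^*\mid s_h^*).$$
>
> Finally, estimate the value of each of $\pi^{(0)},\dots,\pi^{(T)}$ from $N=\lceil72\log(14(T+1))/\Delta^2\rceil$ rollouts from the root. Return the policy with the largest estimate.

The gradient in step 3 is taken with respect to $\pi$, as in the original algorithm. Up to adding a constant to all logits of a node, the update is

$$\theta(s_h^*,a_h^*)\leftarrow\theta(s_h^*,a_h^*)+\frac{\eta\beta}{\pi(a_h^*\mid s_h^*)}\qquad\text{for }h<l,\tag{S}$$

$$\theta(s,\cdot)\leftarrow(1-\eta\beta)\,\theta(s,\cdot)+\eta\beta\,\theta^{\rm ref}(s,\cdot)+\eta\,\tilde Q(s,\cdot)\qquad\text{for visited }s.\tag{R}$$

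All other logits stay fixed.

**Remark 3.1.** The original proof treats (R) in proximal form, which replaces $\eta$ by $\eta/(1+\eta\beta)$ in (R). Theorems 4.2 and 4.3 hold for both forms, with the same proofs.

## 4 Theoretical Justification

In this section, we first state the two halves of the separation between RFT and UFT. We then explain the choice of learning rate.

**Theorem 4.1 (Lower Bound; Liu et al., 2025).** *Let $1\le K<B^H/2$. Suppose an algorithm without hints reads at most $q$ leaf rewards and has pass@1 at least $1/2$ on every problem with $K$ correct leaves. Then $q\ge B^H/(4K)$.*

This half is already elementary, and Appendix B includes a proof for completeness. The restriction on $K$ only excludes problems on which uniform guessing succeeds. The main theorem is the other half.

**Theorem 4.2 (Informal).** *For every $\beta>0$, UFT with a suitable learning rate has pass@1 at least $1/2$ after exploring*

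$$O\Big(BH^2+\frac{H\log(H+1)}{\Delta^2}\Big)\subseteq O\Big(\frac{BH^5(\log B)^2}{\Delta^2}\Big)$$

*leaves, including those used in the final selection.*

Appendix C contains the formal statement and its proof. To compare it with the original, put

$$L=\log B+2\|\theta^{\rm ref}\|_\infty,\qquad\beta_0=\frac{\Delta}{12(H+1)^2L},\qquad T_0=\Big(\frac{12(H+1)^2(L+7)}{\Delta}\Big)^2.$$

The formal theorem of Liu et al. (2025, Appendix E) asserts pass@1 at least $1/2$ for $\beta\le\beta_0$ and $T=T_0$. Ours covers every $\beta>0$ and every $T\ge4(H+1)$, and hence these values.

The original statement does not specify $\eta$. Its proof picks $\eta=T^{-1/2}$, and we pick $\eta\ge\beta^{-1}\log(6H/\Delta)$. The next theorem shows that any valid choice must depend on $\beta$.

**Theorem 4.3 (Learning Rates Independent of $\beta$).** *Fix an integer $d\ge1$. Let $B=2$, and let $H$ be a sufficiently large perfect square. There is a $\theta^{\rm ref}$ with $\|\theta^{\rm ref}\|_\infty=H$ and the following property. For every $\eta>0$ and $T\le H^d$, there is a problem with one correct leaf and $\Delta=1/2$ on which UFT has pass@1 below $1/4$ for all sufficiently small $\beta\ge0$.*

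The proof is in Appendix D. Here $T_0=O(H^6)$, so taking $d=7$ shows that the original formal statement is false when read with $\eta=T^{-1/2}$.

The invalid step is in Appendix E.2 of Liu et al. (2025). Let $w_t$ be the probability of visiting a given annotated node in iteration $t$, and let $A_t$ be the advantage of its annotated action. The proof bounds $\sum_tw_tA_t$, and then uses $w_t\ge1/(H+1)$ to bound $\sum_tA_t$. However, $w_t$ changes with the policy and $A_t$ can be negative. The inference is valid if all $A_t\ge0$ or if $w_t$ is constant, which leads to the following two cases.

**Proposition 4.4 (The Original Learning Rate).** *Let $0\le\beta\le\beta_0$, $T\ge T_0$, and $\eta=T^{-1/2}$. Then pass@1 is at least $1/2$ in each of these cases:*

*(a) there is one correct leaf, and all other leaves have the same reward;*

*(b) the rewards are arbitrary, and UFT is modified to apply (R) only at the first visited node $s_l^*$.*

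The proof is in Appendix E.

## 5 Conclusion and Limitations

The polynomial sample complexity of UFT follows from one supervised step on a full hint. Theorem 4.3 shows that the supervised term is needed, since without it no learning rate gives a polynomial bound on all problems.

Like the original theorem, our result concerns one problem, a tabular policy, and the best iterate. Our learning rate is large, so the result describes memorization. It does not explain generalization or training with the small rates used in practice. Our counterexample uses a very small $\beta$ and general rewards in $[0,1]$, as the model allows, rather than the three reward values of the original experiments. We do not determine whether $\eta=T^{-1/2}$ works on all problems when $\beta$ is close to $\beta_0$.

## A Related Work

**Hints and Restarts.** Kakade and Langford (2002) showed the value of restarting from states that a good policy visits. Salimans and Chen (2018) and Resnick et al. (2018) restart along a demonstration, and Xi et al. (2024) do so for language models. Setlur et al. (2026) prove a guarantee for natural policy gradient with a critic fitted on a fixed distribution of prefixes. Proposition 4.4(b) uses the same principle of a fixed distribution. The model, the algorithm, Theorem 4.1, and the selection argument in Lemma C.3 come from Liu et al. (2025).

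**Convergence of Policy Gradient.** Bhandari and Russo (2021) and Xiao (2022) use large steps to obtain fast convergence, because the reward update then resembles policy iteration. We apply a large step to the log-likelihood term. The proof of Proposition 4.4 is the standard exponential-weights argument (Cesa-Bianchi and Lugosi, 2006) applied node by node, in the manner of Agarwal et al. (2021) and Liu et al. (2025).

**Slow Convergence.** Li et al. (2021) show that ordinary softmax policy gradient can be exponentially slow, using a chain in which each state amplifies the delay of another. Theorem 4.3 borrows this pattern. Its amplification comes from changes in how often UFT visits a node.

## B Proof of Theorem 4.1

Give reward $1$ to a uniformly random set of $K$ leaves and reward $0$ to the rest. Count the test rollout as query $q+1$, and fix all randomness other than the set. Until its first hit, the algorithm queries the same leaves as it would if every reward were $0$. A union bound therefore gives $1/2\le(q+1)K/B^H$. Since $K<B^H/2$, this forces $q\ge1$, so $q\ge(q+1)/2\ge B^H/(4K)$. ∎

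## C Proof of Theorem 4.2

**Theorem C.1 (Formal).** *Consider UFT on any problem, with any $\theta^{\rm ref}$ and any $\beta>0$. If*

$$\eta\ge\frac1\beta\log\frac{6H}{\Delta}\qquad\text{and}\qquad T\ge4(H+1),$$

*then pass@1 is at least $1/2$. The algorithm explores at most $BHT$ leaves in training, and at most $N$ for each policy it evaluates.*

The proof has two steps: (i) a full hint produces a good iterate, and (ii) the final selection loses little.

### C.1 One Full Hint

**Lemma C.2.** *Suppose $\eta\beta\ge\log(6H/\Delta)$. If $l=H$ in iteration $t$, then $V^*-V^{\pi^{(t+1)}}(s_0^*)\le\Delta/6$.*

*Proof.* Put $\lambda=\eta\beta$, so that $\lambda>1$. Fix $h<H$, and let $p$ and $p'$ be the probabilities of $a_h^*$ at $s_h^*$ before and after the update. Let $z=(1-p)/p$ be the odds against this action. Step (S) multiplies these odds by $e^{-\lambda/p}=e^{-\lambda(1+z)}$. Since $z\le e^{\lambda z}$,

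$$1-p'\le\frac{1-p'}{p'}=ze^{-\lambda z}\cdot e^{-\lambda}\le e^{-\lambda}\le\frac{\Delta}{6H}.$$

By a union bound over $h$, a rollout of $\pi^{(t+1)}$ from the root leaves the annotated path with probability at most $\Delta/6$. It loses at most $1$ in reward if it leaves, and nothing otherwise. ∎

### C.2 Selecting the Iterate

Let $G=\min_t\big(V^*-V^{\pi^{(t)}}(s_0^*)\big)$, where the minimum is over the evaluated policies.

**Lemma C.3.** *For any $\eta$ and $\beta$, conditionally on the iterates, a rollout of the returned policy from the root is incorrect with probability at most $\frac17+\frac16+\frac G\Delta$.*

*Proof.* By Hoeffding's inequality, some estimate errs by more than $\Delta/12$ with probability at most $2(T+1)e^{-N\Delta^2/72}\le1/7$. Otherwise, the returned policy has value at least $V^*-G-\Delta/6$. Every incorrect leaf loses at least $\Delta$, so such a policy is incorrect with probability at most $G/\Delta+1/6$. ∎

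*Proof of Theorem C.1.* The probability that no iteration has $l=H$ is $(1-\frac1{H+1})^T\le e^{-4}$. If some iteration does, then $G\le\Delta/6$ by Lemma C.2. By Lemma C.3, the overall failure probability is at most

$$e^{-4}+\frac17+\frac16+\frac16<\frac12.$$

An iteration with $l<H$ visits at most $H$ nodes and explores $B$ leaves for each. These include the leaf reached in step 1. An iteration with $l=H$ reaches only $s_H^*$. This gives the count. ∎

The total is at most $BHT+N(T+1)$ leaves, and taking $T=4(H+1)$ proves Theorem 4.2. The count $(BH+N)T$ in the original statement charges for $T$ evaluations, although the algorithm lists $T+1$. Our proof never uses the candidate $\pi^{(0)}$, so skipping its evaluation gives exactly that count.

## D Proof of Theorem 4.3

We arrange that a node is visited often while its annotated action looks bad, and rarely afterwards. It then takes a long time to recover, and a chain of such nodes multiplies the delays. We take $\beta=0$ until the last paragraph. How large $H$ must be depends only on $d$.

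### D.1 Construction

At each non-leaf node of the annotated path, call the two actions *continue* and *exit*. All leaves below an exit share one reward, the node's *exit reward*. Set $\mathcal R(s_H^*)=1$. Let $x(s)=\theta(s,\text{continue})-\theta(s,\text{exit})$, and call $s$ *open* if $x(s)\ge H$ and *shut* if $x(s)\le-H$.

Put $m=2d$ and $c=1/(4m)$. Starting from the root, divide these $H$ nodes into

$$\text{ramp }m,\ \text{gate }m,\ \text{trap }m,\ \ \dots,\ \ \text{ramp }1,\ \text{gate }1,\ \text{trap }1,\ \ \text{trap }0.$$

Gates and traps are single nodes. The remaining nodes are shared as evenly as possible among the ramps, so each ramp has at least $2c(H+1)$ nodes for large $H$. Define

$$k=\lceil H/\eta\rceil,\qquad t_j=kH^{(j+1)/2}\ \ (j\ge-1),\qquad v_j=\frac{c\,t_{j-1}}3\ \ (j\ge0),\qquad\varepsilon_j=\frac{H}{\eta v_j}\ \ (j\ge1).$$

For large $H$, we have $\varepsilon_j\le3/(c\sqrt H)\le c$. The problem is given by the following table, with $\theta^{\rm ref}=0$ off the path.

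| Node | $\theta^{\rm ref}$ (continue, exit) | Exit reward |
|---|---|---|
| any ramp node | $(H,-H)$ | $0$ |
| gate $j$ | $(H,-H)$ | $2jc$ |
| trap $j\ge1$ | $(-H,H)$ | $2jc-\varepsilon_j$ |
| trap $0$ | $(-H,H)$ | $0$ |

The largest exit reward is $2mc=1/2$, so $\Delta=1/2$. By (R), a visit to a path node $s$ changes $x(s)$ by

$$\eta\cdot\big(\text{reward of the rollout from the next path node}-\text{exit reward of }s\big).\tag{1}$$

In particular, a visit raises $x(s)$ by at most $\eta$, and ramp nodes always stay open.

### D.2 Three Likely Events

Extend the hint lengths to an infinite i.i.d. sequence, and say that a hint of length $l$ *ends at* $s_l^*$. Consider the following events.

- **(E1)** Throughout training, every action sampled at an open node is continue, and every action sampled at a shut node is exit.
- **(E2)** For $1\le j\le m$, at least $3v_j=c\,t_{j-1}$ of the first $t_{j-1}$ hints end in ramp $j$.
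- **(E3)** For $0\le j\le m$, fewer than $cv_j$ of the first $t_j$ hints end at trap $j$.

Training samples at most $T(2H+1)H$ actions, so (E1) fails with probability at most $H^{d+1}(2H+1)e^{-H}$.

Each count in (E2) is binomial, with mean at least $2c\,t_{j-1}$ and variance at most $t_{j-1}/4$. By Chebyshev's inequality, it is too small with probability at most $1/(4c^2t_{j-1})\le1/(4c^2\sqrt H)$.

By Markov's inequality, each count in (E3) is too large with probability at most $t_j/((H+1)cv_j)\le3/(c^2\sqrt H)$.

Hence all three events hold with probability $1-o(1)$ as $H\to\infty$, uniformly in $\eta$ and $T\le H^d$.

### D.3 The Traps Stay Shut

**Lemma D.1.** *On (E1)–(E3), trap $j$ is shut in $\pi^{(t)}$ whenever $t\le\min(t_j,T)$.*

*Proof.* We use strong induction on $t$, for all traps at once. Fix $j$ and $t\le\min(t_j,T)$, and consider the iterations before $t$.

*Case $j=0$.* Trap $1$ was shut in these iterations, so trap $0$ was visited only when the hint ended there. By (E3), this happened fewer than $cv_0<k$ times. Its $x$ has therefore risen from $-2H$ by at most $(k-1)\eta<H$, and it is still shut.

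*Case $j\ge1$.* Before time $\min(t,t_{j-1})$, trap $j-1$ was shut. A rollout from the node after trap $j$ then earned at most $2(j-1)c$, whereas the exit reward of trap $j$ is at least $(2j-1)c$. By (1), each visit to trap $j$ in this period lowered its $x$ by at least $\eta c$. This settles $t\le t_{j-1}$, so suppose $t>t_{j-1}$.

Trap $j$ was shut before time $t$. Thus each visit to gate $j$ lowered the gate's $x$ by exactly $\eta\varepsilon_j=H/v_j$. The gate is therefore open at its first $\lceil v_j\rceil$ visits, and shut once it has had at least $3v_j$ visits.

Every hint ending in ramp $j$ produces a visit to gate $j$. By (E2), the gate had at least $3v_j$ visits before time $t_{j-1}$, and the first $\lceil v_j\rceil$ of them continued to trap $j$. So at time $t_{j-1}$, trap $j$ satisfies

$$x\le-2H-\eta cv_j.$$

In iterations $t_{j-1},\dots,t-1$ the gate is shut, so trap $j$ is visited only when the hint ends there. By (E3), these visits raise its $x$ by less than $\eta cv_j$ in total. Hence trap $j$ is shut at time $t$. ∎

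Since $t_m\ge H^d\ge T$, trap $m$ is shut in every iterate on (E1)–(E3). For any $\beta\ge0$, pass@1 is at most

$$F(\beta)=\mathbb E\Big[\max_{t\le T}\prod_{h<H}\pi^{(t)}(a_h^*\mid s_h^*)\Big].$$

We have shown that $F(0)\le e^{-H}+o(1)<1/4$ for large $H$. Training has finitely many possible sequences of sampled hints and actions. For each sequence, both its probability and the resulting iterates are continuous in $\beta$. Thus $F$ is continuous, and $F(\beta)<1/4$ for all sufficiently small $\beta$. ∎

## E Proof of Proposition 4.4

Fix $h<H$. For a vector $y$ of logits at $s_h^*$, let

$$f(y)=\log\sum_ae^{y_a}-y_{a_h^*}=-\log\pi(a_h^*\mid s_h^*).$$

This function is convex, nonnegative, and unchanged by adding a constant to all logits. It is at most $L$ at the reference logits, and step (S) decreases it.

For step (R), put $\lambda=\eta\beta\le1/2$ and $\gamma=\eta/(1-\lambda)$. The new logits are $y'=(1-\lambda)\big(y+\gamma\tilde Q(s_h^*,\cdot)\big)+\lambda\theta^{\rm ref}(s_h^*,\cdot)$. Convexity and Hoeffding's lemma give

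$$\begin{aligned}
f(y')&\le(1-\lambda)\Big(f(y)+\log\sum_a\pi(a\mid s_h^*)e^{\gamma\tilde Q(s_h^*,a)}-\gamma\tilde Q(s_h^*,a_h^*)\Big)+\lambda L\\
&\le f(y)-\eta\tilde A(s_h^*,a_h^*)+\frac{\eta^2}4+\eta\beta L.
\end{aligned}$$

Given the past, let $w_{h,t}$ be the probability that iteration $t$ applies (R) at $s_h^*$. When it does, $\tilde A(s_h^*,a_h^*)$ has conditional mean

$$A_{h,t}=V^{\pi^{(t)}}(s_{h+1}^*)-V^{\pi^{(t)}}(s_h^*).$$

In case (a), $s_{h+1}^*$ has the largest value among the children of $s_h^*$, so $A_{h,t}\ge0$. Also $w_{h,t}\ge1/(H+1)$. In case (b), $w_{h,t}=1/(H+1)$. Either way, $w_{h,t}A_{h,t}\ge A_{h,t}/(H+1)$. Taking expectations and summing over $t$ yields

$$\frac\eta{H+1}\sum_{t<T}\mathbb EA_{h,t}\le L+T\Big(\frac{\eta^2}4+\eta\beta L\Big).$$

The sum $\sum_hA_{h,t}$ telescopes to $V^*-V^{\pi^{(t)}}(s_0^*)\ge G$. Summing over $h$ and using $\eta=T^{-1/2}$, we obtain

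$$\mathbb EG\le H(H+1)\Big(\frac{L+1/4}{\sqrt T}+\beta L\Big)\le\frac\Delta{12}+\frac\Delta{12}.$$

By Lemma C.3, the failure probability is at most $\frac17+\frac16+\frac16<\frac12$. ∎
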